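# Accuracy Markets Settle Fast: Equilibrium from Private Samples in Polylogarithmic Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In an accuracy market, $n$ providers train classifiers, and each user goes to a provider that classifies them correctly. Einav and Rosenfeld observed that such markets stabilize almost at once and proved this for two providers with threshold classifiers. They left open whether equilibrium is reachable when providers hold different samples. We prove fast convergence for any number of providers, any distribution, and any model classes that contain the $K$ constant classifiers. If providers update only when the gain clears a slowly rising bar, then under every order of play the market stops within $O(K\log^3 n/\varepsilon)$ rounds, at a state where no provider can gain more than $\varepsilon/n$. The previous bound was near-linear in $n$. The result persists when each provider sees only a private sample, of size near-linear in $nd$ for VC dimension $d$. We also show that learning such an equilibrium takes $\tilde\Theta(Knd/\varepsilon^2)$ samples in total, whereas equilibria of the empirical game can need $\Omega(n^2d)$ samples to generalize.

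## 1. Introduction

A firm that sells predictions cares about which users it gets right, since a user whom its rivals also get right must be shared with them. Each model update therefore changes the learning problem of every other firm. Equilibrium analysis describes such a market only if the updates die out within a plausible time, using the data that firms actually have.

Einav and Rosenfeld (2025) study this competition for classifiers, under the name *accuracy markets*. In their experiments, play settles within about two rounds across datasets, model classes and numbers of providers. Their proof of fast convergence covers two providers with threshold classifiers. For general markets, the available guarantees come from Ben-Porat and Tennenholtz (2019). Market shares are of order $1/n$, so a meaningful guarantee must exclude gains of $\varepsilon/n$. At that accuracy, their bounds allow $O(n\log n/\varepsilon)$ rounds and ask for a *common* sample of size $\tilde O(n^3d/\varepsilon^2)$.

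This leaves three questions. Is fast convergence a general property of accuracy markets? Does it survive when samples are private? And how much data does an equilibrium require?

Our answers rest on a feature of classification: a provider can always predict a constant label. This option earns at least a $1/K$ fraction of all the demand open to the provider. Near equilibrium, poorly served users must therefore be rare, and they are the only users through whom one provider can strongly affect another.

For the **market**, our main result is convergence in $O(K\log^3n/\varepsilon)$ rounds (Theorem 2). It allows different model classes, any initial state, an adversarial order of play, and inexact training. It requires a slowly rising bar for updates, as arises when a fixed deployment cost must be recovered over a finite horizon. With no bar, round-robin play can stay far from equilibrium for arbitrarily long. With a constant bar, it can take $\Omega(\sqrt n)$ rounds to stop (Theorem 3). In random order, plain best responses already approach equilibrium quickly (Theorem 1).

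For the **providers**, the same round bound holds when each repeatedly trains on its own private sample (Theorem 4). This answers the question of Einav and Rosenfeld about different samples, for approximate equilibria. We also determine the total amount of data needed, up to logarithms, in all of $K,n,d,\varepsilon$ (Theorem 5).

For the **users**, the state reached leaves only an $O(K/n)$ fraction of them without a correct prediction (Proposition 1).

## 2. Related work

The game is due to Ben-Porat and Tennenholtz (2019), who prove that it has a potential and bound its sample complexity by uniform convergence over all profiles. Einav and Rosenfeld (2025) express a best response as weighted classification, which we use throughout. Jagadeesan et al. (2023) characterize equilibrium welfare for unrestricted classifiers in a related model.

Accuracy games are market sharing games (Goemans et al., 2006), and hence congestion games (Rosenthal, 1973). Chien and Sinclair (2011) show that symmetric congestion games with bounded jumps reach approximate equilibrium in polynomially many steps. For general congestion games the problem is PLS-complete (Skopalik and Vöcking, 2008). Fast convergence is also known for the weaker goal of good *social value* (Awerbuch et al., 2008; Fanelli et al., 2011). From that literature we borrow the summation of deviation inequalities over a round, and the device of making indifferent moves strict by a small perturbation. Our guarantee concerns the incentive of every individual provider.

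When all providers share one finite class, the potential is the score of proportional approval voting. Kehne (2026) studies approximate local optimization of this score from samples. Read at accuracy $\varepsilon/n$, his rule uses $\tilde O(n^2\log|H|/\varepsilon^2)$ samples. Our Theorem 5 adapts his group updates of shrinking size, and saves a factor of $n$ through a variance bound specific to accuracy markets. The reuse of private samples in Theorem 4 is handled by a description-length argument in the style of Dwork et al. (2015).

## 3. Setup

Users $z=(x,y)$ are drawn from a distribution $p$ with $K\ge2$ labels. There are $n\ge2$ providers, and provider $i$ picks a classifier $h_i\in H_i$. Write $c_h(z)=\mathbb 1\{h(x)=y\}$. For a profile $\mathbf h$, let $\kappa=\sum_i c_{h_i}$ count the correct providers, and let $\kappa_{-i}=\kappa-c_{h_i}$. Users choose uniformly among correct providers, so playing $h$ gives provider $i$ the market share

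$$\mu(h\mid h_{-i})=\mathbb E[c_h w_i],\qquad w_i=\frac1{1+\kappa_{-i}} .$$

Put $\mu_i=\mu(h_i\mid h_{-i})$ and $\mu_i^*=\sup_{h\in H_i}\mu(h\mid h_{-i})$. Welfare is $W=\Pr[\kappa\ge1]=\sum_i\mu_i$.

**Model classes.** Our standing assumption is that *each $H_i$ contains the $K$ constant classifiers*. This holds for trees, affine classifiers and neural networks with biases. In statements about samples, $d$ bounds the VC dimension of each $\{c_h:h\in H_i\}$, and the usual measurability conditions are assumed. The notation $\tilde O$ hides factors polylogarithmic in $n,d,K,1/\varepsilon,1/\delta$.

**Potential.** Let $\varphi(j)=1+\frac12+\dots+\frac1j$, with $\varphi(0)=0$, and let $\Phi(\mathbf h)=\mathbb E[\varphi(\kappa)]$. A unilateral update changes $\Phi$ by exactly the change in the updating provider's share. We fix $\Lambda=\lceil\log_2n\rceil+3$, so that $0\le\Phi\le\varphi(3n)\le\Lambda$.

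**Equilibrium.** The *regret* of provider $i$ is $n(\mu_i^*-\mu_i)$. For $\varepsilon\le1$, a profile is an *$\varepsilon$-equilibrium* if every regret is at most $\varepsilon$.

**Dynamics.** In each *round*, every provider takes one turn. The order is arbitrary and may change between rounds. A change of classifier is a *move*, and a round without moves is *quiet*. Round $r$ has a *bar* $\theta_r\ge0$. Under *exact play*, a provider switches to a best response precisely when its regret is positive and at least $\theta_r$. We also allow inexact training.

**Definition 1.** Play is *$\eta$-accurate* if, at every turn of a provider $i$ in a round $r$:

- **(D1)** a move, if made, raises $\mu_i$ by at least $\theta_r/n$;
- **(D2)** immediately after the turn, $\mu_i\ge(1-\eta)\mu_i^*-\theta_r/n$.

Exact play is $0$-accurate.

## 4. Analysis

We first record what constant classifiers imply, and then turn to dynamics. All proofs are in Appendix A.

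Exactly one constant classifier is correct on each user. Hence for every weight function $w\ge0$,

$$\sup_{h\in H_i}\mathbb E[c_hw]\ge \mathbb E[w]/K. \tag{1}$$

Let $M=\mathbb E[1/(1+\kappa)]$. Since $\max\{\frac1n,\frac1{1+\kappa}\}\le w_i\le\frac2{1+\kappa}$, every profile satisfies

$$\max\Big\{\frac1{Kn},\frac MK\Big\}\le\mu_i^*\le 2M. \tag{2}$$

In particular, an $\varepsilon$-equilibrium also gives the multiplicative guarantee $\mu_i\ge(1-K\varepsilon)\mu_i^*$.

**Proposition 1.** *At every $\varepsilon$-equilibrium,*

$$\frac{1/K-\varepsilon}{n}\le\mu_i\le\frac{2K(1+\varepsilon)}n\quad\text{for all } i,\qquad 1-W\le\frac{K-1+K\varepsilon}{n+K-1}.$$

Thus even a provider with a far richer model class than its rivals holds only $O(K)$ times an equal share.

### 4.1 Warmup: random order of play

**Theorem 1.** *Suppose best responses exist, and at each step a uniformly random provider plays one. From any initial profile, the expected total number of steps at which the profile is not an $\varepsilon$-equilibrium is at most*

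$$\lceil (n+K)\ln(n\Lambda)\rceil+(K+1)n/\varepsilon .$$

Counting $n$ steps as a round, this is $O(\log n+K/\varepsilon)$ rounds. The proof shows that the distance of $\Phi$ from its maximum is controlled by the sum of the regrets. A random provider realizes a $1/n$ fraction of that sum in expectation. In a fixed order the argument fails, because each provider may be called just when it has little to gain.

### 4.2 Any order of play

Let

$$Q=\lceil 2^{10}K\Lambda^2/\varepsilon\rceil,\qquad T=2\Lambda Q=O(K\log^3n/\varepsilon).$$

Call the bars *rising* if $\theta_1\ge\varepsilon/4$, $\theta_T\le\varepsilon/2$, and $\theta_{r+1}-\theta_r\ge\varepsilon/(8T)$ for $r<T$.

For example, suppose the market lasts $2T$ rounds and each deployment costs $\varepsilon T/(2n)$. A myopic provider updates when its gain, multiplied by the number of remaining rounds, covers this cost. Its bar is $\theta_r=\frac{\varepsilon T}{2(2T-r)}$, which is rising.

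**Theorem 2 (main result).** *Let the bars be rising, and let play be $\eta$-accurate with $\eta\le\varepsilon/(256K\Lambda)$. For any distribution, model classes, initial profile and orders of play, one of the first $T$ rounds is quiet. The profile in any such round is an $\varepsilon$-equilibrium.*

The bound does not depend on the size of the data or the complexity of the classes. It follows from a lemma showing that a round with few moves limits all later progress.

**Lemma 1.** *Let play be $\eta$-accurate with $\eta\le\frac14$. Suppose round $r$ has $\theta_r\le1$, contains $k$ moves with $1\le k\le n/(16K\Lambda)$, and ends at $\mathbf h$. Then every profile $\mathbf h'$ that differs from $\mathbf h$ in at most $N$ coordinates satisfies*

$$n\big(\Phi(\mathbf h')-\Phi(\mathbf h)\big)\le N(\theta_r+4K\eta)+16K\Lambda k .$$

Apart from training error, later moves can therefore exceed the old bar by a *total* of only $O(Kk\log n)$. Once the bar has risen, each move uses up a fixed part of this allowance. As a result, the number of remaining moves halves every $2Q$ rounds.

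### 4.3 Limits

**Theorem 3.** *For each of the following statements, there is a market with $K=2$, an initial profile and a fixed order for which it holds under exact play.*

1. ***No bar.*** *For any $n\ge3$ and $N\ge1$, with $\theta_r=0$, no profile in the first $N$ rounds is a $\frac1{200}$-equilibrium.*
2. ***Constant bar.*** *For any $n\ge16$ and any constant bar $\theta\le\frac1{20}$, none of the first $\lfloor\sqrt n\rfloor-3$ rounds is quiet.*
3. ***Nondecreasing bars.*** *For any $\theta_1\le\dots\le\theta_N\le\frac1{40}$ and any $n\ge(7N)^{2N}$, none of the first $N$ rounds is quiet.*
4. ***No constant classifiers.*** *If the standing assumption is dropped, then for any bars at most $\frac15$, some regret is at least $\frac15$ throughout the first $n-3$ rounds.*

By part 3, the bound of Theorem 2 cannot be reduced below $\Omega(\log n/\log\log n)$. By part 4, the theorem does not extend to general market sharing games.

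## 5. Method

We now let $p$ be unknown.

**Learning from private samples.** Each provider holds an independent sample $S_i\sim p^m$ and reuses it in every round. About its rivals it observes only the current values of $\kappa_{-i}$ on $S_i$. On its turn it solves the weighted classification problem

$$\hat h\in\arg\max_{h\in H_i}\hat\mu_i(h),\qquad \hat\mu_i(h)=\frac1m\sum_{z\in S_i}c_h(z)w_i(z).$$

With $\gamma=\varepsilon/(1280K\Lambda)$, it deploys $\hat h$ if and only if

$$(1-3\gamma)\hat\mu_i(\hat h)-\hat\mu_i(h_i)\ge\theta_r/n. \tag{3}$$

Its initial classifier may be any function of $S_i$. It may break ties by any fixed rule that uses only what it has observed. The orders of play are arbitrary but fixed in advance.

**Theorem 4.** *With rising bars, $m=\tilde O(K^4nd/\varepsilon^3)$ suffices for the following to hold with probability at least $1-\delta$. One of the first $T$ rounds is quiet, and its profile is an $\varepsilon$-equilibrium under $p$. At that profile, each provider also has regret at most $\varepsilon$ on its own sample.*

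Fast convergence is what keeps the samples small. A provider's data can influence its rivals only through the few models that it deploys.

**The data cost of equilibrium.** When samples may be pooled, we obtain matching bounds.

**Theorem 5.** *There is an algorithm that draws $\tilde O(Knd/\varepsilon^2)$ samples in total and outputs an $\varepsilon$-equilibrium with probability at least $1-\delta$. Conversely, for $K\le n$, $d\ge3$ and $\varepsilon\le\frac1{100}$, there are classes for which success probability above $4/5$ on every $p$ requires $\Omega(Knd/\varepsilon^2)$ samples.*

For fixed $K$ this is $\tilde\Theta(d/\varepsilon^2)$ samples per provider, the same order that a monopolist needs to maximize accuracy.

**Equilibria of the empirical game.** The usual procedure is to compute an equilibrium on one shared sample. It can need a factor of about $n$ more data than Theorem 5, because the providers can jointly memorize a segment of users without serving it.

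**Proposition 2.** *For $n\ge16$ and $d\ge1$, there are a distribution and a common binary class of VC dimension at most $d+1$ with the following property. If $m<n^2d/72$, then with probability at least $1/2$, at every pure Nash equilibrium of the empirical game every provider could double its true market share.*

## 6. Discussion

Fast convergence in accuracy markets does not depend on one-dimensional structure, on symmetry between providers, or on shared data. Constant classifiers and a slowly rising bar suffice.

The results have limits. The constants in Theorem 2 are large, so it describes how markets scale and does not predict the two rounds seen in small experiments. The exact power of $\log n$ is open. The algorithm of Theorem 5 optimizes several classifiers jointly and need not be computationally efficient. Finally, our positive results concern approximate equilibria and a single population. They do not cover providers who face substantially different distributions.

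## Appendix A. Proofs

We use concavity of $\varphi$ in the following form. For all integers $a,b\ge0$,

$$\varphi(b)\le\varphi(a)+\frac{b-a}{a+1}. \tag{4}$$

### Proposition 1 (Outcomes)

At an $\varepsilon$-equilibrium, $\sum_i\mu_i^*\le W+\varepsilon$. By (2), $M\le K(1+\varepsilon)/n$, and (2) then gives both bounds on $\mu_i$.

The sum $\sum_iw_i$ equals $n$ when $\kappa=0$ and is at least $1$ otherwise. So (1) gives $K(W+\varepsilon)\ge W+n(1-W)$, which rearranges to the welfare bound. ∎

### Theorem 1 (Random order)

Let $R$ be the sum of the regrets at $\mathbf h$, so that $\sum_i\mu_i^*\le1+R/n$. For any profile $\mathbf h'$ with count $\kappa'$, (4) gives

$$\Phi(\mathbf h')-\Phi(\mathbf h)\le\mathbb E\frac{\kappa'}{\kappa+1}-(1-M)\le\sum_i\mu_i^*-1+M\le \frac Rn+M .$$

By (2), $nM\le K(1+R/n)$. The gap $G=n(\sup\Phi-\Phi(\mathbf h))$ therefore satisfies $G\le K+R(n+K)/n$.

One step lowers $G$ by $R/n\ge(G-K)/(n+K)$ in expectation. Since $G_0\le n\Lambda$,

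$$\mathbb E[G_t]-K\le e^{-t/(n+K)}\,n\Lambda .$$

Thus $\mathbb E[G_{t_0}]\le K+1$ at $t_0=\lceil(n+K)\ln(n\Lambda)\rceil$. As $G\ge0$, it follows that $\sum_{t\ge t_0}\mathbb E[R_t]\le n(K+1)$. A profile that is not an $\varepsilon$-equilibrium has $R>\varepsilon$, so Markov's inequality finishes the proof. ∎

### Lemma 1 (A round with few moves)

Let $c_i=c_{h_i}$ and $\kappa$ refer to the end of the round. Let $\omega_i$ be the weight function $w_i$ that provider $i$ faced on its turn. Define

$$v=\frac1{\kappa+k+1},\qquad B=\sum_ic_i\omega_i,\qquad \Delta=\varphi(\kappa+k)-\varphi(\kappa)+B-1+v .$$

Every profile in the round differs from $\mathbf h$ in at most $k$ coordinates, so $\omega_i\ge v$. Provider $i$ holds $h_i$ from its turn onward. Hence (D2) gives

$$(1-\eta)\,\mathbb E[c_hv]\le\mathbb E[c_i\omega_i]+\theta_r/n\qquad\text{for all }h\in H_i. \tag{5}$$

**Step 1: $\Delta\le4k\Lambda v$ at every user.**

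Suppose $\kappa>2k$. A provider with $c_i=1$ saw at least $\kappa-1-k$ correct rivals. So $B\le\kappa/(\kappa-k)$, and $B-1\le k/(\kappa-k)\le3kv$. Also $\varphi(\kappa+k)-\varphi(\kappa)\le k/(\kappa+1)\le\frac32kv$. Hence $\Delta\le(\frac92k+1)v\le4k\Lambda v$.

Suppose $\kappa\le2k$. List the $\kappa$ providers with $c_i=1$ in order of their turns. The $j$-th saw at least $j-1$ correct rivals, so $B\le\varphi(\kappa)$. Hence $\Delta\le\varphi(3k)\le\Lambda$. This is at most $4k\Lambda v$, because $1/v\le3k+1\le4k$.

**Step 2: $\mathbb E[v]\le4K/n$.**

Apply (1) to (5) and sum over all providers. Using $B\le1+\Delta$, Step 1 and the bound on $k$,

$$\frac{3n}{4K}\mathbb E[v]\le\mathbb E[B]+\theta_r\le2+4k\Lambda\,\mathbb E[v]\le2+\frac n{4K}\mathbb E[v].$$

**Step 3: comparison with $\mathbf h'$.**

Let $c_i'$ and $\kappa'$ refer to $\mathbf h'$. By (5),

$$\mathbb E[(c_i'-c_i)v]\le\theta_r/n+\eta\,\mathbb E[v]+\mathbb E[c_i(\omega_i-v)].$$

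Sum this over the coordinates where the two profiles differ. The last term is nonnegative for every $i$, so its sum may be extended to all providers:

$$\mathbb E[(\kappa'-\kappa)v]\le N\big(\theta_r/n+\eta\,\mathbb E[v]\big)+\mathbb E[B-\kappa v].$$

By (4) with $a=\kappa+k$, we have $\varphi(\kappa')\le\varphi(\kappa+k)+(\kappa'-\kappa-k)v$. Since $(\kappa+k)v=1-v$, these two inequalities give

$$\Phi(\mathbf h')-\Phi(\mathbf h)\le N\big(\theta_r/n+\eta\,\mathbb E[v]\big)+\mathbb E[\Delta].$$

Steps 1 and 2 now yield the claim. ∎

### Theorem 2 (Any order)

**A quiet round is an equilibrium.** In a quiet round $r\le T$, (D2) holds for all providers at the same profile. Summing it and using (2) gives $(1-\eta)nM/K\le1+\theta_r\le\frac32$. So $M\le2K/n$ and $\mu_i^*\le4K/n$. By (D2), every regret is at most $\theta_r+4K\eta\le\varepsilon$.

**Some round is quiet.** Suppose none of the first $T$ rounds is quiet. Split them into $\Lambda$ blocks of $2Q$ rounds, and let $N_j$ be the number of moves in blocks $j,\dots,\Lambda$. Each move raises $\Phi$ by at least $\varepsilon/(4n)$, so $N_1\le4n\Lambda/\varepsilon$.

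Fix $j<\Lambda$. Some round $r$ in the first half of block $j$ has $k$ moves, where

$$1\le k\le N_j/Q\le n/(256K\Lambda).$$

Let $N\le N_j$ be the number of moves in rounds $r+1,\dots,T$. By (D1), each raises $n\Phi$ by at least $\theta_r$. The $N_{j+1}$ moves after block $j$ occur at least $Q$ rounds after round $r$. Each of them therefore raises $n\Phi$ by at least $\theta_r+Q\varepsilon/(8T)=\theta_r+\varepsilon/(16\Lambda)$.

Apply Lemma 1 to round $r$, taking $\mathbf h'$ to be the profile after round $T$:

$$N\theta_r+\frac{\varepsilon}{16\Lambda}N_{j+1}\le N\theta_r+\Big(4K\eta+\frac{16K\Lambda}Q\Big)N_j\le N\theta_r+\frac{\varepsilon}{32\Lambda}N_j .$$

Thus $N_{j+1}\le N_j/2$, and $N_\Lambda\le N_1/n\le4\Lambda/\varepsilon<2Q$. But each of the $2Q$ rounds of the last block contains a move, a contradiction. ∎

### Theorem 3 (Limits)

We describe each market by a finite set $U$ of users with distinct features and label $1$. A strategy is the subset of $U$ on which it predicts $1$. Shares are stated in units of $1/n$.

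In parts 1–3, $U$ has mass at most $\frac14$. The remaining mass is split equally between two further users, with labels $0$ and $1$, on which all listed strategies are correct. We then add the two constant classifiers to every class. A constant misses one of the two further users, and so forgoes at least $\frac38$. It is therefore not a best response whenever

$$n\sum_{u\in U}p(u)w_i(u)<\tfrac38. \tag{6}$$

**Part 1.** Providers $1,2,3$ have strategies indexed by $t_i\in\{0,\dots,N\}$. The other providers have only the empty set.

Given providers $i\ne j$, index sets $A,A'$ and $a>0$, create three users of mass $2a/n$ each:

- the first is covered by $i$ when $t_i\in A$, and by $j$ when $t_j\in A'$;
- the second is covered by $i$ when $t_i\notin A$;
- the third is covered by $j$ when $t_j\notin A'$.

Together they contribute $4a-a\,\mathbb 1\{t_i\in A,\ t_j\in A'\}$ to $n\Phi$. Terms linear in $t_i$ are obtained from users that only $i$ can cover. We can thus arrange

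$$n\Phi=\text{const}-\frac P{200}+\zeta\big(t_1+t_2+t_3-(N+1)V\big).$$

Here $P=\mathbb 1\{t_1\equiv t_2\}+\mathbb 1\{t_2\equiv t_3\}+\mathbb 1\{t_1\not\equiv t_3\}$, with congruences modulo $2$, and $V$ counts the pairs $i<j$ with $t_i-t_j\notin\{0,1\}$. The term $P$ takes six triples of users, of total mass $36/(200n)$. For small $\zeta>0$, the mass of $U$ is below $1/(4n)$, so (6) holds.

Start at $(0,0,0)$ and play in the order $1,2,3$. Consider the path

$$(t,t,t)\to(t+1,t,t)\to(t+1,t+1,t)\to(t+1,t+1,t+1).$$

At each step, $P=2$ whatever the mover does. The $\zeta$ term then makes the displayed step its unique best response, as long as $t<N$. At the first three profiles, providers $2$, $3$ and $1$ respectively could reduce $P$ to $0$ by changing parity. For small $\zeta$, that gains more than $\frac1{200}$.

**Parts 2 and 4.** We build a chain of $L$ providers with a parameter $a>0$. Users $u_2,\dots,u_L$ have mass $4a/n$ each, and users $b_2,\dots,b_{L-1}$ have mass $a/n$ each. Provider $1$ has only $\{u_2\}$, and provider $L$ has only $\{u_L\}$. Each other provider $j$ starts at $\{u_j\}$ and may switch to $\{u_{j+1},b_j\}$.

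While $j+1$ still covers $u_{j+1}$, switching gains $-a$ if $j$ is alone on $u_j$, and $+a$ once $j-1$ covers $u_j$. Switching back then always loses. In the order $L,\dots,1$, only provider $r+1$ moves in round $r$, for $r\le L-2$.

For part 4, take $L=n$ and $a=\frac15$, and put the unused mass on a user that nobody covers.

For part 2, take $L=\lfloor\sqrt n\rfloor-1$ and $a=1/(20L)$. Add a user of mass $\theta$, covered by every second strategy in the chain and by the $n-L$ remaining providers, who have no other listed strategy. This adds between $\theta$ and $\theta+\theta L/(n-L)<\theta+a$ to the gain from switching. The same moves therefore occur under the bar $\theta$. The left side of (6) is at most $5aL+2\theta<\frac38$.

**Part 3.** Let $\tau=1/(20N)$ and $q=6N$. Form groups of providers $G_1,\dots,G_N$ with $|G_N|=1$ and $|G_s|=q^2L_s$ for $s<N$, where $L_s=\sum_{j>s}|G_j|$. These contain $(q^2+1)^{N-1}\le n/q$ providers in total.

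Create nested sets of users $B_1\subseteq\dots\subseteq B_N$ with masses $\theta_j+\tau$. Providers outside the groups have only the strategy $B_N$. For $s<N$, create a separate set $U_s$ of $q$ equally likely users, with total mass $a_sL_s/n$, where $a_s=\theta_{s+1}-\theta_s+2\tau$. Note that $\sum_s a_s\le\frac18$ and $\theta_N+\tau\le\frac3{40}$.

A member of $G_j$ starts at $U_1\cup\dots\cup U_{j-1}$. Its alternative is $B_j$ together with, if $j<N$, one user of $U_j$. Each user of $U_j$ is assigned to $qL_j$ members. Groups play in the order $G_N,\dots,G_1$.

We show by induction over turns that exactly the members of $G_r$ move in round $r$. Consider the turn of a member of $G_j$, with $j\ge r$, in round $r$.

- For $s<r$, the set $U_s$ is worth at most $a_s/q$ to it.
- For $r\le s<j$, the set $U_s$ is worth exactly $a_s$.
- Its assigned user in $U_j$ is worth at most $a_j/q$.
- The set $B_j$ is worth between $\theta_j+\tau$ and $(\theta_j+\tau)\,q/(q-1)$.

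Its gain from switching is therefore $\theta_r+\tau-2\tau(j-r)$, up to an error of at most $(\frac18+\frac3{40})/(q-1)<\tau$. This clears the bar precisely when $j=r$.

A provider that has already moved earns at least $\tau$ on $U$, and would earn at most $1/(8q)<\tau$ by returning. Finally, each user of $U_s$ always has at least $L_s$ correct providers. So the left side of (6) is at most $\frac18+\frac3{40}\cdot\frac65<\frac38$. ∎

### A deviation bound

Write $\hat{\mathbb E}$ for the mean over $m$ independent samples. Let $F$ be a class of functions into $[0,b]$ with at most $N$ distinct restrictions to any $2m$ points. Haussler (1992) shows that, for an absolute constant $c>0$, all $\nu>0$ and all $\alpha\in(0,1)$,

$$\Pr\Big[\exists f\in F:\ |\hat{\mathbb E}f-\mathbb Ef|>\alpha(\nu+\hat{\mathbb E}f+\mathbb Ef)\Big]\le4Ne^{-c\alpha^2\nu m/b}.$$

Taking $\alpha=\gamma/4$ gives the form we need, with an absolute constant $C$.

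**Fact.** *Suppose $\mathbb Ef\le\nu$ for all $f\in F$, $\gamma\in(0,1]$, and $m\ge\frac{Cb}{\gamma^2\nu}\ln\frac{4N}\delta$. Then with probability at least $1-\delta$, all $f\in F$ satisfy $|\hat{\mathbb E}f-\mathbb Ef|\le\gamma\nu$.*

By Sauer's lemma, $\{c_h:h\in H_i\}$ has at most $(s+1)^d$ restrictions to any $s$ points.

### Theorem 4 (Private samples)

We first show that with probability at least $1-\delta$, at every turn of every provider $i$ in the first $T$ rounds,

$$|\hat\mu_i(h)-\mu(h\mid h_{-i})|\le\gamma\mu_i^*\qquad\text{for all }h\in H_i. \tag{7}$$

Fix $i$ and condition on the other samples $S_{-i}$. The other providers observe a classifier of $i$ only through its correctness pattern on $S_{-i}$. There are at most $\Pi=(nm+1)^d$ such patterns.

By induction over turns, the rivals' classifiers at $i$'s turn in round $r$ are determined by $S_{-i}$ and the $r$ patterns that $i$ has displayed so far. So every weight function that $i$ can face lies in a list of at most $T\Pi^T$ functions. This list depends only on $S_{-i}$, and is independent of $S_i$.

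For each $w$ in the list, apply the Fact to $\{c_hw:h\in H_i\}$, with $b=1$ and $\nu=\sup_h\mathbb E[c_hw]\ge1/(Kn)$. A union bound over the list and the providers gives (7), provided

$$m\ge\frac{CKn}{\gamma^2}\ln\frac{4nT\,\Pi^T(2m+1)^d}{\delta}.$$

This holds for some $m=\tilde O(KnTd/\gamma^2)=\tilde O(K^4nd/\varepsilon^3)$.

Now assume (7), so that $\hat\mu_i(\hat h)\ge(1-\gamma)\mu_i^*$. If (3) holds, the true gain is at least

$$\theta_r/n+3\gamma(1-\gamma)\mu_i^*-2\gamma\mu_i^*\ge\theta_r/n,$$

and the new share is at least $(1-2\gamma)\mu_i^*$. If (3) fails, then

$$\mu_i\ge\big((1-3\gamma)(1-\gamma)-\gamma\big)\mu_i^*-\theta_r/n\ge(1-5\gamma)\mu_i^*-\theta_r/n .$$

So play is $5\gamma$-accurate under $p$, and Theorem 2 applies.

In the quiet round, (3) fails and $\mu_i^*\le4K/n$. The regret of $i$ on its own sample is then at most $\theta_r+12\gamma(1+\gamma)K\le\varepsilon$. ∎

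### Theorem 5 (Sample complexity)

**The algorithm.** Call $\mathbf h$ *$(\ell,\theta)$-stable* if no change of at most $\ell$ coordinates raises $\Phi$ by more than $\ell\theta/n$. A $(1,\varepsilon)$-stable profile is an $\varepsilon$-equilibrium.

Let $J=\lceil\log_2n\rceil$ and $\tau=\varepsilon/\Lambda$. Start from any profile and run through the levels $\ell=2^J,2^{J-1},\dots,1$. At each level, use a fresh sample to estimate $\Phi(\mathbf h')-\Phi(\mathbf h)$ within $\ell\tau/n$, for all $\mathbf h'$ that differ from the current $\mathbf h$ in at most $\ell$ coordinates.

At the first level, move to the profile with the largest estimate. Since $\ell\ge n$, it is $(\ell,2\tau)$-stable.

At a later level, suppose $\mathbf h$ is $(2\ell,\theta)$-stable. Move to the profile with the largest estimate if that estimate is at least $\ell\theta/n$, and stay otherwise. If we stay, $\mathbf h$ is $(\ell,\theta+\tau)$-stable. If we move, $\Phi$ rises by at least $\ell(\theta-\tau)/n$. By the stability of $\mathbf h$, changing $\ell$ further coordinates can then gain at most $\ell(\theta+\tau)/n$.

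In both cases the result is $(\ell,\theta+\tau)$-stable. The output is thus $(1,(J+2)\tau)$-stable, and $(J+2)\tau\le\varepsilon$.

**The cost of a level.** Let $v=1/(\kappa+\ell+1)$ at the current profile. We claim that $\mathbb E[v]\le4K/n$. This is immediate if $\ell\ge n/2$.

Otherwise, $\mathbf h$ is $(2\ell,1)$-stable. Remove $\ell$ providers one at a time, always choosing one of smallest share. Each removal lowers $\Phi$ by that share, which is at most $2/n$. Then reinsert them one at a time, each with its best constant classifier. Each insertion raises $\Phi$ by at least $\mathbb E[v]/K$. Stability gives $\ell\,\mathbb E[v]/K-2\ell/n\le2\ell/n$, which proves the claim.

We must estimate the means of the functions $g=\varphi(\kappa')-\varphi(\kappa)$, where $|\kappa'-\kappa|\le\ell$. Always $|g|\le\Lambda$. If $\kappa\ge2\ell$, then $|g|\le\ell/(\kappa-\ell+1)\le3\ell v$. If $\kappa<2\ell$, then $3\ell v\ge1$. So $|g|\le3\ell\Lambda v$ everywhere, and

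$$\mathbb E|g|\le\nu:=12K\Lambda\ell/n .$$

Apply the Fact to the positive and negative parts of these functions, with

$$b=\Lambda,\qquad \gamma=\frac{\tau}{24K\Lambda},\qquad N\le2\big(n(2m+1)^d\big)^\ell,$$

and failure probability $\delta/\Lambda$. The total error is at most $2\gamma\nu=\ell\tau/n$, provided

$$m\ge\frac{48CK\Lambda^2n}{\tau^2\ell}\ln\frac{4N\Lambda}{\delta}.$$

The factor $\ell$ in $\ln N$ cancels, so $m=\tilde O(Knd/\varepsilon^2)$ suffices. There are fewer than $\Lambda$ levels.

**Lower bound.** Let the labels be $0,\dots,K-1$. Put $d'=d-2$ and $\rho=50\varepsilon/(K-1)\le\frac12$. For $\sigma\in\{\pm1\}^{d'}$, define a distribution $p_\sigma$ as follows.

For $j\le d'$, $1\le y<K$ and $s=\pm1$, the point $x_{j,y,s}$ has label $y$ and mass $(1+s\sigma_j\rho)/(16d'n)$. The remaining mass, at least $\frac78$, is split equally between two points $e_0,e_1$ with labels $0,1$.

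Let $f$ be correct on $e_0,e_1$ and predict $0$ elsewhere. For $\beta\in\{\pm1\}^{d'}$, let $f_\beta$ agree with $f$, except that it is also correct on every $x_{j,y,\beta_j}$. Provider $1$ has all the $f_\beta$, the other providers have $f$, and everyone has the constants. The VC dimension of a union of two classes is at most the sum of their dimensions plus one, so here it is at most $d'+2=d$.

Abandoning a constant classifier gains at least $\frac7{16n}-\frac1{8n}$. So at an $\varepsilon$-equilibrium, provider $1$ plays some $f_\beta$ and the others play $f$. If $\beta$ differs from $\sigma$ on a fraction $\lambda$ of the coordinates, provider $1$ has regret at least $(K-1)\rho\lambda/8=50\varepsilon\lambda/8$. Hence $\lambda<\frac16$ is required.

Flipping one sign of $\sigma$ changes $p_\sigma$ by KL divergence at most $(K-1)\rho^2/(d'n)$, by the $\chi^2$ bound. Suppose

$$m\le\frac{2d'n}{9(K-1)\rho^2}=\Theta(Knd/\varepsilon^2).$$

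By Pinsker's inequality, the two sample distributions are then within total variation distance $\frac13$. For uniformly random $\sigma$, any estimator errs on each sign with probability at least $\frac13$. So $\mathbb E[\lambda]\ge\frac13$, and $\Pr[\lambda\ge\frac16]\ge\frac15$. ∎

### Proposition 2 (Empirical equilibria)

Put mass $1-2/n$ on a single point with label $0$. Spread mass $2/n$ uniformly over a separate interval $I$ with label $1$. The class consists of the constant $1$ and the indicators of subsets of $I$ of size at most $d$. It includes the constant $0$ and has VC dimension at most $d+1$.

Let $s$ be the number of sample points in $I$; these are almost surely distinct. By Markov's inequality, $s\le4m/n$ with probability at least $\frac12$. Assume this event, and suppose that some provider plays the constant $1$ at an empirical equilibrium.

Counted in sample points, it earns $\sum_u1/\kappa(u)$, summed over the sampled $u\in I$. The constant $0$ would earn at least $(m-s)/n\ge m/(2n)$. So some sampled $u\in I$ has $\kappa(u)\le8$.

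At least $n-8$ providers are wrong on $u$, and each could earn at least $\frac19$ by covering it. Each must therefore already use all $d$ of its points on sampled users with $\kappa\le9$. Counting these incidences gives

$$(n-8)d\le9s\le36m/n,$$

so $m\ge n^2d/72$, a contradiction.

Hence nobody plays the constant $1$. Under $p$, each provider then has share $(1-2/n)/n$, and would obtain $2/n$ by switching to the constant $1$. ∎
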